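\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\wick}[1]{{:}#1{:}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\allowdisplaybreaks

\begin{document}
\title{Stochastic Quantization of the $\Phi^3_3$ Model:\\ Ergodicity with Linear Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

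\begin{abstract}
We study the long-time behavior of the $\Phi^3_3$ model, the cubic Euclidean field theory on the three-dimensional torus, tamed by a power of the Wick-ordered $L^2$ norm. Oh, Okamoto and Tolomeo \cite{OOT} constructed its Gibbs measure at weak coupling. They showed that it is singular with respect to the free field and invariant under a stochastic damped wave equation. Convergence to equilibrium is harder, because the curvature of the potential has no lower bound as the frequency cutoff is removed. We prove that, at weak coupling, the measure satisfies a logarithmic Sobolev inequality uniformly in the cutoff and the wave dynamics mixes exponentially fast. In two dimensions, the uniform estimates hold at every coupling for a suitable taming. The proof adapts an idea of Zhang, Huang and Yu \cite{ZHY} for training neural networks: a superquadratic regularizer can pay for unbounded negative curvature without making the potential convex.
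\end{abstract}

\section{Introduction}
Stochastic quantization represents a Euclidean field theory as the equilibrium of a Langevin equation. The overdamped equation is a stochastic heat equation, and the underdamped one is a stochastic damped wave equation. Such equations can now be solved for many singular models. Much less is known about their approach to equilibrium, especially for wave equations and for \emph{focusing} interactions, whose energy is unbounded below.

A focusing interaction is usually tamed by adding a high power of the $L^2$ norm to the energy. The same device appears in machine learning. Zhang, Huang and Yu \cite{ZHY} study noisy gradient descent on two-layer networks, where the negative part of the Hessian grows linearly with the weights. They add a cubic or quartic regularizer and obtain a uniform logarithmic Sobolev inequality (LSI), hence linear convergence, meaning decay like $e^{-ct}$. The Hessian of a cubic field theory is also linear in the field. This paper carries their strategy over to that setting.

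\subsection{Related Works}
Earlier work concerns either the construction of the models or their relaxation.

\textbf{Construction of Focusing Gibbs Measures.} Lebowitz, Rose and Speer \cite{LRS} introduced these measures on the circle. In two dimensions a cubic interaction can be tamed, while a focusing quartic one cannot; see \cite{OST} and the references there. In three dimensions the cubic interaction is critical. Oh, Okamoto and Tolomeo \cite{OOT} proved that the $\Phi^3_3$ measure exists at weak coupling and is not normalizable at strong coupling. At weak coupling they also constructed global stationary solutions of the wave equation, known as the hyperbolic $\Phi^3_3$ model.

\textbf{Convergence to Equilibrium.} For focusing measures on the circle, exponential relaxation and LSIs were proved for interactions of degree at most four in \cite{BBD,CFL,CFLW,LLT}. The LSIs there come from convexifying the potential, and no renormalization is needed. For defocusing models, Tsatsoulis and Weber \cite{TW} proved exponential mixing of the two-dimensional heat dynamics. Bauerschmidt and Dagallier \cite{BD} proved the LSI for $\Phi^4_2$ and $\Phi^4_3$ using ferromagnetic correlation inequalities. For wave equations, Tolomeo \cite{Tol} proved ergodicity of the hyperbolic $P(\Phi)_2$ model.

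These results leave the following question.
\begin{center}
\emph{Does the $\Phi^3_3$ dynamics converge to its Gibbs measure,\\ at a rate that survives the removal of the cutoff?}
\end{center}
We know of no earlier proof of ergodicity for the hyperbolic $\Phi^3_3$ model, or of a Poincar\'e inequality for its Gibbs measure. We answer the question affirmatively at weak coupling.

Following \cite{ZHY}, we use the above-tangent lemma of optimal transport \cite{CE}. Its application to unbounded curvature is due to Barthe and Kolesnikov \cite{BK} and Cattiaux, Guillin and Wu \cite{CGW}. Three difficulties are new.
\begin{itemize}
\item The constants in \cite{ZHY} grow with the dimension, and the Lyapunov function there is the squared norm. Here the dimension tends to infinity, and so does the norm of a typical field. We measure the size of the \emph{displacement} between two fields instead.
\item The regularizers in \cite{ZHY} are convex. Wick ordering makes ours a second source of unbounded negative curvature. In three dimensions its contribution has the same order as the entropy, and it needs a separate Lyapunov estimate.
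\item The limiting measure is singular, so it is not a perturbation of the free field by a density.
\end{itemize}

\subsection{Contribution}
All our estimates are uniform in the frequency cutoff.
\begin{itemize}
\item We prove an LSI for the $\Phi^3_3$ measure at weak coupling, and for the tamed $\Phi^3_2$ measure (Theorem \ref{thm:lsi}). It holds with the Cameron--Martin gradient, which is stronger than the usual statement with the $L^2$ gradient.
\item We prove that the heat dynamics converges linearly in relative entropy and the wave dynamics converges linearly in $L^2$. In particular, the hyperbolic $\Phi^3_3$ model is exponentially mixing, and therefore ergodic (Theorem \ref{thm:main}).
\end{itemize}

\subsection{Notations}
The torus $\T^d=(\mathbb{R}/2\pi\mathbb{Z})^d$, $d\in\{2,3\}$, carries the Lebesgue measure of total mass one. We write $\|\cdot\|$ and $\la\cdot,\cdot\ra$ for the $L^2$ norm and inner product, and $x_\pm=\max(\pm x,0)$. Let $\Lambda=1-\Delta$, $\la k\ra=(1+|k|^2)^{1/2}$, $\|u\|_{H^s}=\|\Lambda^{s/2}u\|$ and $\mathcal{C}^s=B^s_{\infty,\infty}$. For $N\ge1$, $E_N$ is the space of real trigonometric polynomials with frequencies $|k|_\infty\le N$, and $P_N$ is the projection onto it. Gradients on $E_N$ refer to $\la\cdot,\cdot\ra$.

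Constants $C,c,q>0$ may change between lines. They depend only on the parameters $d,\sigma,A,\gamma$ introduced below, and never on $N$. Constants $C_*,c_*>0$ are absolute.

\section{Problem Setup}
Let $\mu_N\propto e^{-\|u\|_{H^1}^2/2}du$ be the free field on $E_N$. Its pointwise variance is $c_N=\sum_{|k|_\infty\le N}\la k\ra^{-2}$. Fix $\sigma\in\mathbb{R}$, $A>0$ and $\gamma\ge2$, and put
\[
\wick{u^2}=u^2-c_N,\qquad M(u)=\|u\|^2-c_N,\qquad V(u)=\frac{\sigma}{3}\int_{\T^d}(u^3-3c_Nu),\qquad G(x)=A|x|^\gamma .
\]
The truncated $\Phi^3_d$ measure is
\begin{equation}\label{gibbs}
d\rho_N=Z_N^{-1}e^{V-G(M)}d\mu_N\propto e^{-W}du,\qquad W(u)=\tfrac12\|u\|_{H^1}^2-V(u)+G(M(u)).
\end{equation}
For fixed $N$, the potential $W$ is $C^2$ and grows like $\|u\|^{2\gamma}$. Its derivatives are
\begin{align}
\nabla W(u)&=\Lambda u-\sigma P_N\wick{u^2}+2G'(M)u,\label{grad}\\
\nabla^2W(u)[h,h]&=\|h\|_{H^1}^2-2\sigma\int uh^2+2G'(M)\|h\|^2+4G''(M)\la u,h\ra^2.\label{hess}
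\end{align}

\begin{remark}\label{rem:curv}
The term $G(M(u))$ is the renormalized form of the regularizer $A\|u\|^{2\gamma}$. It does not convexify $W$. Indeed, $\nabla^2W(0)[1,1]=1-2\gamma Ac_N^{\gamma-1}\to-\infty$ as $N\to\infty$.
\end{remark}

\subsection{The Two Dynamics Determined by the Potential}
Let $B_t$ be a standard Brownian motion in $E_N$. The heat dynamics is
\begin{equation}\label{heat}
du_t=-\nabla W(u_t)dt+\sqrt2\,dB_t,
\end{equation}
and the wave dynamics is
\begin{equation}\label{wave}
du_t=v_tdt,\qquad dv_t=-\nabla W(u_t)dt-v_tdt+\sqrt2\,dB_t.
\end{equation}
Both are globally well posed. The first preserves $\rho_N$. The second preserves $\pi_N=\rho_N\otimes\mathcal{N}(0,I)$, and we denote its transition semigroup by $S^N_t$. We use the following result only to identify the limit as $N\to\infty$.

\begin{proposition}[\cite{OOT}]\label{prop:oot}
Let $d=\gamma=3$. There is $\sigma_0>0$ such that the following holds for $0<|\sigma|<\sigma_0$ and $A$ sufficiently large. The measures $\rho_N$ converge weakly, as laws of distributions on $\T^3$, to a measure $\rho$ that is singular with respect to the free field. The stationary solutions of \eqref{wave} converge in law to a stationary process, the hyperbolic $\Phi^3_3$ model.
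\end{proposition}

In \cite{OOT} the modes outside $E_N$ are kept as independent Gaussians. This makes no difference here, since we only use convergence of finitely many Fourier coefficients at finitely many times.

\subsection{Assumptions}
The following condition is in force throughout. The absolute constant $c_0>0$ is fixed in the proofs.

\begin{assumption}\label{ass}
The parameters satisfy one of the following conditions:
\begin{itemize}
\item (Three Dimensions.) $d=3$, $\gamma=3$ and $\sigma^4\le c_0\min(A,1)$.
\item (Two Dimensions.) $d=2$, and either $\gamma>2$, or $\gamma=2$ and $\sigma^2\le c_0A$.
\end{itemize}
\end{assumption}

Some restriction on $\sigma$ is unavoidable in three dimensions, since the limiting measure does not exist at strong coupling \cite{OOT}.

\section{Ergodicity with Linear Convergence Rates}
We first reduce the convergence of both dynamics to static estimates on $\rho_N$.

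\subsection{Poincar\'e and Logarithmic Sobolev Inequalities}
For bounded Lipschitz $f:E_N\to\mathbb{R}$, define
\[
\Ent_{\rho_N}(f^2)=\int f^2\log\frac{f^2}{\int f^2d\rho_N}\,d\rho_N,\qquad \cE(f)=\int\|\nabla f\|_{H^{-1}}^2d\rho_N .
\]
The Poincar\'e inequality is $\Var_{\rho_N}(f)\le C\cE(f)$, and the LSI is $\Ent_{\rho_N}(f^2)\le C\cE(f)$. Since $\cE(f)\le\int\|\nabla f\|^2d\rho_N$, each implies its version with the $L^2$ gradient. A \emph{defective} LSI allows an extra term $C\int f^2d\rho_N$ on the right. Rothaus' lemma \cite[Section 5.1]{BGL} states that
\begin{equation}\label{rothaus}
\Ent(f^2)\le\Ent\big((f-\E f)^2\big)+2\Var(f).
\end{equation}
Thus a defective LSI and a Poincar\'e inequality together give an LSI.

\subsection{Linear Convergence via Uniform Log-Sobolev Inequalities}

\begin{proposition}\label{prop:conv}
Suppose that there are constants $C_1,C_2,C_3>0$, $\theta\in(0,1)$ and a function $K\ge1$ on $E_N$ such that
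\[
\Ent_{\rho_N}(f^2)\le C_1\int\|\nabla f\|^2d\rho_N\ \text{ for all }f,\qquad\int e^{K/C_2}d\rho_N\le e,\qquad\nabla^2W\succeq-C_3K^\theta I .
\]
Then the law $\nu_t$ of a solution of \eqref{heat} satisfies
\begin{equation}\label{heatrate}
\KL(\nu_t\|\rho_N)\le e^{-4t/C_1}\KL(\nu_0\|\rho_N).
\end{equation}
Moreover, for some $\lambda>0$ depending only on $C_1,C_2,C_3,\theta$,
\begin{equation}\label{waverate}
\|S^N_tF\|_{L^2(\pi_N)}\le2e^{-\lambda t}\|F\|_{L^2(\pi_N)}\qquad\text{whenever }\int F\,d\pi_N=0 .
\end{equation}
\end{proposition}

\begin{proof}
Inequality \eqref{heatrate} is the usual entropy decay under an LSI \cite[Section 5.2]{BGL}. For \eqref{waverate} we use the modified norm of Dolbeault, Mouhot and Schmeiser \cite{DMS}. In this proof, constants depend only on $C_1,C_2,C_3,\theta$. We write $|\cdot|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\pi_N)$, using the Hilbert--Schmidt norm for matrices.

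\emph{A second-order estimate.} The entropy inequality and the LSI give
\begin{equation}\label{lyap}
\int Kf^2d\rho_N\le C_2\big(\Ent_{\rho_N}(f^2)+|f|^2\big)\le C\big(|\nabla f|^2+|f|^2\big).
\end{equation}
Let $\cH=\nabla^*\nabla$ on $L^2(\rho_N)$. For $g\in C_c^\infty$ and $\varepsilon>0$, Bochner's identity yields
\[
|\nabla^2g|^2=|\cH g|^2-\int\nabla^2W[\nabla g,\nabla g]\,d\rho_N\le|\cH g|^2+\int(\varepsilon K+C_\varepsilon)\|\nabla g\|^2d\rho_N .
\]
Apply \eqref{lyap} to each partial derivative of $g$, sum, and take $\varepsilon$ small. This gives
\begin{equation}\label{h2}
|\nabla^2g|\le C|(1+\cH)g| .
\end{equation}
Since $\cH$ is essentially self-adjoint on $C_c^\infty$, the estimate extends to its domain.

\emph{The modified norm.} The generator of \eqref{wave} is $\cL=\mathsf{T}+\mathsf{O}$. Here $\mathsf{T}=v\cdot\nabla_u-\nabla W\cdot\nabla_v$ is antisymmetric and $\mathsf{O}=\Delta_v-v\cdot\nabla_v$ is symmetric. For a locally Lipschitz potential that is bounded below, $C_c^\infty$ is a core for $\cL$ in $L^2(\pi_N)$ \cite{CG}.

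Let $F$ be a $C_c^\infty$ function minus its mean. Writing $\E_v$ for the Gaussian average in $v$, set
\[
f=\E_vF,\qquad F^\perp=F-f,\qquad j=\E_v[vF],\qquad g=(1+\cH)^{-1}f,\qquad\mathsf{R}F=v\cdot\nabla g .
\]
Then $|\mathsf{R}F|=|\nabla g|\le\frac12|f|$, and $|j|\le|F^\perp|$ by Bessel's inequality. The Gaussian Poincar\'e inequality gives $(\cL F,F)\le-|F^\perp|^2$. Since $\E_v\cL F=-\nabla^*j$,
\[
(\mathsf{R}\cL F,F)=-\big(\nabla(1+\cH)^{-1}\nabla^*j,\,j\big)\ge-|F^\perp|^2 .
\]
Next, $\mathsf{O}\mathsf{R}F=-\mathsf{R}F$, and $F^\perp$ is orthogonal to functions of $u$. Integration by parts therefore gives
\[
(\mathsf{R}F,\cL F)=(\nabla g,\nabla f)-\big(\nabla^2g[v,v]-\Tr\nabla^2g,\,F^\perp\big)-(\nabla g,j).
\]
The first term is $(\cH(1+\cH)^{-1}f,f)\ge c|f|^2$, because the LSI implies a spectral gap. The function $\nabla^2g[v,v]-\Tr\nabla^2g$ has norm $\sqrt2|\nabla^2g|\le C|f|$ by \eqref{h2}. Hence
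\[
(\cL F,F)-\varepsilon(\mathsf{R}\cL F,F)-\varepsilon(\mathsf{R}F,\cL F)\le-(1-\varepsilon)|F^\perp|^2-c\varepsilon|f|^2+C\varepsilon|f||F^\perp|\le-c'|F|^2
\]
for a small $\varepsilon\le\frac12$. As $\mathsf{R}$ is bounded, this extends to all centered $F$ in the domain of $\cL$. The left side is the derivative of $\frac12|F|^2-\varepsilon(\mathsf{R}F,F)$ along the semigroup. That quantity lies between $\frac14|F|^2$ and $\frac34|F|^2$, so Gr\"onwall's lemma gives \eqref{waverate}.
\end{proof}

\begin{remark}
Inequality \eqref{lyap} is the integrated form of a Lyapunov condition, as in \cite{CGW,ZHY}. Such inequalities were used to obtain dimension-free hypocoercivity for mean-field particle systems in \cite{GLWZ}.
\end{remark}

\section{Estimation of the Uniform Log-Sobolev Constant}
It remains to verify the hypotheses of Proposition \ref{prop:conv} uniformly in $N$. By Remark \ref{rem:curv}, criteria that need a constant lower bound on the Hessian do not apply. We also cannot measure the size of a field by $\|u\|$, which diverges with $N$.

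For $j\ge0$, let $\Delta_j$ be the projection onto the frequencies $2^j\le\la k\ra<2^{j+1}$. Let $a_j^2$ be the sum of $\la k\ra^{-2}$ over those $k\in\mathbb{Z}^d$. Define
\[
D(u)^2=\sum_{j\ge0}\big(\|\Delta_ju\|-a_j\big)_+^2,\qquad\|u\|_*=\|\Lambda^{-1/2}u\|_{L^6},
\]
\[
K(u)=1+|M(u)|^\gamma+D(u)^{2\gamma}+\|u\|_*^{2\gamma}.
\]
Thus $D(u)$ counts only the part of the $L^2$ norm that exceeds the free-field level, scale by scale.

\begin{lemma}[Proved in Appendix \ref{A}]\label{lem:K}
There are $C>0$ and $\theta\in(0,1)$ such that, for all $N$,
\[
\int e^{K/C}d\rho_N\le e\qquad\text{and}\qquad\nabla^2W\succeq-CK^\theta I .
\]
\end{lemma}

\subsection{A Weak Poincar\'e Inequality via the Holley--Stroock Perturbation Principle}
On the convex set $\{\|u\|_*\le R\}$, a bounded perturbation compensates for the curvature of the cubic term. The set where $M$ is very negative can be removed by a cutoff, because $\nabla M=2u$ is bounded there in $H^{-1}$. This gives a weak Poincar\'e inequality in the sense of \cite{RW}.

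\begin{theorem}[Proved in Appendix \ref{B}]\label{thm:weak}
For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $N$ and all bounded Lipschitz $f$,
\[
\Var_{\rho_N}(f)\le C_\varepsilon\cE(f)+\varepsilon\|f\|_\infty^2 .
\]
\end{theorem}

\subsection{Estimate of the Logarithmic Sobolev Constant via the Above-Tangent Lemma}
To control large fields, we transport an arbitrary law to equilibrium. The above-tangent lemma only sees the convexity defect of $W$ along the transport segments. One end of each segment is an equilibrium field, which Lemma \ref{lem:K} controls. The regularizer and the $H^1$ norm then pay for the cubic term in the displacement.

\begin{theorem}[Proved in Appendix \ref{C}]\label{thm:lsi}
There is $C>0$ such that, for all $N$ and all bounded Lipschitz $f$,
\begin{equation}\label{lsi}
\Ent_{\rho_N}(f^2)\le C\int\|\nabla f\|_{H^{-1}}^2d\rho_N .
\end{equation}
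\end{theorem}

We can now answer the question of the introduction.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, the estimates \eqref{heatrate} and \eqref{waverate} hold with constants independent of $N$. If the hypotheses of Proposition \ref{prop:oot} also hold, then:
\begin{itemize}
\item The $\Phi^3_3$ measure $\rho$ satisfies \eqref{lsi} for every $C_b^1$ function of finitely many Fourier coefficients.
\item Let $(z_t)_{t\ge0}$ be the stationary hyperbolic $\Phi^3_3$ model. For square-integrable functions $F_1$ of $(z_r)_{r\le s}$ and $F_2$ of $(z_r)_{r\ge s+t}$,
\begin{equation}\label{mix}
|\operatorname{Cov}(F_1,F_2)|\le2e^{-\lambda t}\sqrt{\Var(F_1)\Var(F_2)} .
\end{equation}
In particular, the process is mixing and ergodic.
\end{itemize}
\end{theorem}

\begin{proof}
The first claim follows from Proposition \ref{prop:conv}, Lemma \ref{lem:K} and Theorem \ref{thm:lsi}. For the stated test functions, the integrands in \eqref{lsi} are bounded and continuous, so the inequality passes to the weak limit.

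For the stationary solution of \eqref{wave}, the Markov property and \eqref{waverate} give \eqref{mix}. This passes to the limit when $F_1,F_2$ are bounded continuous functions of finitely many Fourier coefficients at finitely many times. Such functions are dense in the two $L^2$ spaces.
\end{proof}

\begin{remark}
Let $\pi$ be the law of $z_0$, and start the model from $\psi\pi$ by weighting its paths with a probability density $\psi(z_0)$. By \eqref{mix} and duality, the density at time $t$ satisfies $\|\psi_t-1\|_{L^2(\pi)}\le2e^{-\lambda t}\|\psi-1\|_{L^2(\pi)}$. By approximation in $L^1(\pi)$, every absolutely continuous initial law converges to $\pi$ in total variation.
\end{remark}

\section{Conclusion}
At weak coupling, the regularizer that makes the $\Phi^3_3$ measure exist also gives it a logarithmic Sobolev inequality. Since the negative curvature has lower order than the regularizer, this inequality yields linear convergence for the wave dynamics as well as for the heat dynamics. Two questions are not settled here.
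\begin{itemize}
\item We have not optimized $c_0$, and we do not claim that Assumption \ref{ass} covers every coupling at which the measure exists. Does the LSI hold up to the normalizability threshold?
\item After the cutoff is removed, our results concern initial laws that are absolutely continuous with respect to equilibrium. They do not address singular initial laws or uniqueness of the invariant measure.
\end{itemize}

\appendix
\section{Proof of Lemma \ref{lem:K}}\label{A}
We begin with deterministic estimates for a displacement $h$ from a background field $\phi$. Estimate \eqref{mass} is a version of the bound used in \cite{OOT} to recover an $L^2$ norm from the Wick-ordered mass.

\begin{lemma}\label{lem:det}
Let $\phi,h\in E_N$, $b=M(\phi+h)$ and $Q=\|h\|_{H^1}^2+Ab_+^\gamma$. Put $\tau=2/3$ if $d=3$ and $\tau=1/\gamma$ if $d=2$. Then
\begin{align}
\Big|\int\phi h^2\Big|&\le C\|\phi\|_*\|h\|_{H^1}^{1+d/6}\|h\|^{1-d/6},\label{prod}\\
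\tfrac12\|h\|^2+b_-&\le b_++C_\gamma\|h\|_{H^1}^\tau+CK(\phi)^{1/\gamma},\label{mass}\\
\|h\|^{2\gamma}+K(\phi+h)&\le C\big(Q+K(\phi)\big),\label{size}\\
|\sigma|\int|h|^3+|\sigma|\Big|\int\phi h^2\Big|&\le\tfrac18Q+CK(\phi)^q.\label{cubic}
\end{align}
The constant $C_\gamma$ depends only on $d$ and $\gamma$, so it is absolute when $d=3$.
\end{lemma}

\begin{proof}
We use the Gagliardo--Nirenberg inequality
\begin{equation}\label{gn}
\|h\|_{L^3}\le C_*\|h\|^{1-d/6}\|h\|_{H^1}^{d/6}.
\end{equation}
By duality and H\"older's inequality, $|\int\phi h^2|\le C\|\phi\|_*\|h^2\|_{W^{1,6/5}}\le C\|\phi\|_*\|h\|_{L^3}\|h\|_{H^1}$. This proves \eqref{prod}.

Let $\vartheta=\tau/(2-\tau)\in(0,1)$, so that $\vartheta=1/2$ when $d=3$. Then $a_j\le C_*2^{j(d-2)/2}\le C_*2^{j\vartheta}$. Since $\|\Delta_jh\|\le\min(\|h\|,2^{-j}\|h\|_{H^1})$,
\[
|\la\phi,h\ra|\le\sum_ja_j\|\Delta_jh\|+D(\phi)\|h\|\le C_\gamma\|h\|^{1-\vartheta}\|h\|_{H^1}^\vartheta+D(\phi)\|h\| .
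\]
Young's inequality, with $2\vartheta/(1+\vartheta)=\tau$, gives
\[
2|\la\phi,h\ra|\le\tfrac12\|h\|^2+C_\gamma\|h\|_{H^1}^\tau+4D(\phi)^2 .
\]
Inserting this into $\|h\|^2=b-M(\phi)-2\la\phi,h\ra$ proves \eqref{mass}.

Since $\tau\gamma\le2$, it follows that $\|h\|^{2\gamma}+|b|^\gamma\le C(Q+K(\phi))$. We also have $D(\phi+h)\le D(\phi)+\|h\|$, and $\|h\|_*\le C\|h\|$ by Sobolev embedding. This proves \eqref{size}.

By \eqref{prod} and \eqref{size}, $|\int\phi h^2|\le C\|\phi\|_*(Q+K(\phi))^\beta$, where $\beta=\frac{1+d/6}{2}+\frac{1-d/6}{2\gamma}<1$. So the second term of \eqref{cubic} is at most $Q/16+CK(\phi)^q$. For the first term, use \eqref{gn}, Young's inequality and \eqref{mass}. When $d=3$,
\[
|\sigma|\int|h|^3\le\tfrac1{32}\|h\|_{H^1}^2+C_*\sigma^4\|h\|^6\le\tfrac1{32}\|h\|_{H^1}^2+C_*\sigma^4\big(b_+^3+\|h\|_{H^1}^2\big)+CK(\phi).
\]
When $d=2$,
\[
|\sigma|\int|h|^3\le\tfrac1{32}\|h\|_{H^1}^2+C_*\sigma^2\|h\|^4\le\tfrac1{32}\|h\|_{H^1}^2+C_*\sigma^2b_+^2+C\|h\|_{H^1}^{2/\gamma}+CK(\phi).
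\]
In each case of Assumption \ref{ass}, the right side is at most $Q/16+CK(\phi)$, provided $c_0$ is small.
\end{proof}

Next we construct a random background. Let $Y_t=\Lambda^{-1/2}B_t$ and $Y=Y_1\sim\mu_N$. The process $Y_t^2-tc_N$ is a martingale. Define
\[
\dot\zeta_t=\Lambda^{-1}P_N(Y_t^2-tc_N),\qquad\zeta=\int_0^1\dot\zeta_t\,dt,\qquad X=Y+\sigma\zeta,\qquad\Xi=2\sigma Y\zeta+\sigma^2\zeta^2 .
\]
We claim that all moments of
\[
\cK=1+D(Y)+\|Y\|_{\mathcal{C}^{-5/8}}+\|\wick{Y^2}\|_{H^{-9/8}}+\|\zeta\|_{\mathcal{C}^{3/4}}
\]
are bounded uniformly in $N$. By Gaussian concentration, $(\|\Delta_jY\|-a_j)_+$ has $L^p$ norm at most $C_p2^{-j}$, which handles $D(Y)$. By Wick's formula, the Fourier coefficients of $Y$, $\wick{Y^2}$ and $\zeta$ have variances at most $\la k\ra^{-2}$, $C\la k\ra^{-1}$ and $C\la k\ra^{-5}$. A stationary field in a fixed Wiener chaos with variances $O(\la k\ra^{-d-2s})$ has all moments in $\mathcal{C}^{s'}$ for $s'<s$ \cite{MWX}. The claim follows.

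Multiplication is continuous from $\mathcal{C}^{-5/8}\times\mathcal{C}^{3/4}$ to $\mathcal{C}^{-5/8}$ and from $\mathcal{C}^{-5/8}\times H^{3/4}$ to $H^{-1}$ \cite[Chapter 2]{BCD}. Since $\wick{X^2}=\wick{Y^2}+\Xi$, we obtain
\begin{equation}\label{stoch}
K(X)+\|X\|_{\mathcal{C}^{-5/8}}+\|\Xi\|_{H^{-1}}+\Big|\int Y\zeta^2\Big|+\Big|\int\zeta^3\Big|\le C\cK^q .
\end{equation}

Let $\rho_N^+$ and $Z_N^+$ be defined as in \eqref{gibbs}, with $G$ replaced by $G^+(x)=Ax_+^\gamma$. The next lemma uses the shift of the drift introduced in \cite{BG} and applied to $\Phi^3_3$ in \cite{OOT}.

\begin{lemma}\label{lem:rep}
Let $\tilde\rho$ be $\rho_N$ or $\rho_N^+$, and let $\nu$ be a probability measure with bounded density with respect to $\tilde\rho$. On some probability space carrying $B$, there is a random $\Upsilon\in E_N$ such that $u=X+\Upsilon$ has law $\nu$ and
\begin{equation}\label{rep}
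\E\big[\|\Upsilon\|_{H^1}^2+AM(u)_+^\gamma\big]\le4\,\KL(\nu\|\tilde\rho)+C .
\end{equation}
Moreover, $\int e^{K/C}d\tilde\rho\le e$ and $Z_N\le Z_N^+\le CZ_N$.
\end{lemma}

\begin{proof}
We use F\"ollmer's representation of the entropy \cite{Leh}. For any adapted drift $\dot\Theta_t\in E_N$ with $\Theta=\int_0^1\dot\Theta_tdt$,
\begin{equation}\label{follmer}
\KL\big(\mathrm{Law}(Y+\Theta)\,\|\,\mu_N\big)\le\tfrac12\E\int_0^1\|\dot\Theta_t\|_{H^1}^2dt .
\end{equation}
Every law of finite relative entropy is realized with equality, on a suitable filtered probability space.

Take such a realization $u=Y+\Theta$ of $\nu$. All moments of $\Theta=u-Y$ are finite, which justifies the expectations below. Put $\dot\Upsilon=\dot\Theta-\sigma\dot\zeta$ and $\Upsilon=\Theta-\sigma\zeta$. We have
\[
V(u)=V(Y)+\sigma\la\wick{Y^2},\Theta\ra+\sigma\int Y\Theta^2+\frac\sigma3\int\Theta^3,\qquad\E V(Y)=0 .
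\]
The martingale property gives $\E\la\wick{Y^2},\Theta\ra=\E\int_0^1\la\dot\zeta_t,\dot\Theta_t\ra_{H^1}dt$. Let $\alpha_N=\frac{\sigma^2}{2}\E\int_0^1\|\dot\zeta_t\|_{H^1}^2dt$, and let $\tilde G,\tilde Z$ correspond to $\tilde\rho$. Completing the square and expanding $\Theta=\sigma\zeta+\Upsilon$, we get
\begin{align}
\KL(\nu\|\tilde\rho)-\log\tilde Z+\alpha_N=\E\Big[&\frac12\int_0^1\|\dot\Upsilon_t\|_{H^1}^2dt+\tilde G(M(u))-\sigma\int X\Upsilon^2-\frac\sigma3\int\Upsilon^3\nonumber\\
&-\sigma\la\Xi,\Upsilon\ra-\sigma^3\int Y\zeta^2-\frac{\sigma^4}{3}\int\zeta^3\Big].\label{expand}
\end{align}
Let $Q=\|\Upsilon\|_{H^1}^2+AM(u)_+^\gamma$. The first two terms in the bracket sum to at least $Q/2$. By \eqref{cubic} and \eqref{stoch}, the next two are at least $-Q/8-C\cK^q$. The same bound holds for the second line by \eqref{stoch} and Young's inequality. Therefore
\begin{equation}\label{lower}
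\KL(\nu\|\tilde\rho)-\log\tilde Z+\alpha_N\ge\tfrac14\E Q-C .
\end{equation}
Now repeat the calculation with the drift $\dot\Theta=\sigma\dot\zeta$, for which $\Upsilon=0$. By \eqref{follmer}, \eqref{expand} holds with ``$\le$'' for $\nu=\mathrm{Law}(X)$. Relative entropy is nonnegative, so $\log\tilde Z\ge\alpha_N-C$. Together with \eqref{lower}, this proves \eqref{rep}. Taking $\nu=\tilde\rho$ in \eqref{lower} gives $\log\tilde Z\le\alpha_N+C$. Hence $Z_N^+\le CZ_N$, while $Z_N\le Z_N^+$ follows from $G\ge G^+$.

Finally, \eqref{size}, \eqref{stoch} and \eqref{rep} give $\int Kd\nu\le C'(\KL(\nu\|\tilde\rho)+1)$ for a constant $C'$. For $\nu\propto e^{\min(K,n)/C'}\tilde\rho$, this implies $\log\int e^{\min(K,n)/C'}d\tilde\rho\le1$. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:K}]
The exponential moment is part of Lemma \ref{lem:rep}. By \eqref{prod} and Young's inequality,
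\[
2|\sigma|\Big|\int uh^2\Big|\le\|h\|_{H^1}^2+C\|u\|_*^{d+1}\|h\|^2,
\]
since $12/(6-d)=d+1$ for $d=2,3$. As $G''\ge0$, \eqref{hess} gives $\nabla^2W\succeq-C(\|u\|_*^{d+1}+|M|^{\gamma-1})I$. We may therefore take $\theta=\max\big(\frac{d+1}{2\gamma},1-\frac1\gamma\big)<1$.
\end{proof}

\section{Proof of Theorem \ref{thm:weak}}\label{B}
\begin{proof}
Let $\Omega_R=\{u\in E_N:\|u\|_*\le R\}$. This set is convex, and $\|u\|_{H^{-1}}\le R$ on it. By \eqref{prod} and $\|h\|^2\le\|h\|_{H^1}\|h\|_{H^{-1}}$, there is $\kappa_R$, independent of $N$, such that
\[
2|\sigma|\Big|\int uh^2\Big|\le\tfrac12\|h\|_{H^1}^2+2\kappa_R\|h\|_{H^{-1}}^2\qquad(u\in\Omega_R).
\]
The function $G^+(M(u))$ is convex. So the potential of $\rho_N^+$, plus $\kappa_R\|u\|_{H^{-1}}^2$, is $\frac12$-strongly convex on $\Omega_R$ for the $H^1$ norm. By the Brascamp--Lieb inequality, the corresponding measure on $\Omega_R$ has Poincar\'e constant at most $2$ for the gradient norm $\|\cdot\|_{H^{-1}}$. The added term oscillates by at most $\kappa_RR^2$. The Holley--Stroock principle \cite{BGL} then gives
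\begin{equation}\label{local}
\int_{\Omega_R}(g-\bar g)^2d\rho_N^+\le C_R\int_{\Omega_R}\|\nabla g\|_{H^{-1}}^2d\rho_N^+,
\end{equation}
where $\bar g$ is the mean of $g$ under $\rho_N^+(\,\cdot\,|\,\Omega_R)$ and $C_R$ is independent of $N$.

For $T>0$, let $\chi$ equal $0$ below $-T-1$, equal $1$ above $-T$, and be affine in between. Take $g=f\chi(M)$, so that $|\bar g|\le\|f\|_\infty$. Almost everywhere on $\Omega_R$,
\[
\|\nabla g\|_{H^{-1}}^2\le2\chi(M)^2\|\nabla f\|_{H^{-1}}^2+8R^2\|f\|_\infty^2\mathbf{1}_{\{M<-T\}} .
\]
Lemma \ref{lem:rep} shows that $\rho_N\le C\rho_N^+$ everywhere, and that $\rho_N^+\le e^{G(T+1)}\rho_N$ on $\{M\ge-T-1\}$. With Markov's inequality, it also shows that both measures give mass at most $C/T$ to $\{M<-T\}$ and at most $C/R$ to $\Omega_R^c$. Since $f=g$ on $\{M\ge-T\}$, \eqref{local} yields
\begin{align*}
\Var_{\rho_N}(f)&\le C\int_{\Omega_R}(g-\bar g)^2d\rho_N^++C\|f\|_\infty^2\Big(\frac1R+\frac1T\Big)\\
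&\le CC_Re^{G(T+1)}\cE(f)+C\|f\|_\infty^2\Big(\frac1R+\frac{1+C_RR^2}{T}\Big).
\end{align*}
Choose $R$ large, and then $T$ large.
\end{proof}

\section{Proof of Theorem \ref{thm:lsi}}\label{C}
Fix $f\in C_c^\infty(E_N)$ with $\int f^2d\rho_N=1$, and put
\[
\nu=f^2\rho_N,\qquad H=\KL(\nu\|\rho_N)<\infty,\qquad s=\nabla\log f^2,\qquad J=\E_\nu\|s\|_{H^{-1}}^2\le4\cE(f).
\]
Write $m=M(u)_-$. The first lemma bounds the entropy, up to the nonconvex part of the regularizer.

\begin{lemma}\label{lem:tangent}
If $d=2$, then $H\le C(1+J)$. If $d=3$, then $H\le C(1+J)+C_*A^{3/2}\E_\nu m^3$.
\end{lemma}

\begin{proof}
Let $\nu'$ be $\rho_N$ conditioned on a closed ball of $\rho_N$-measure at least $1/2$. Then $\nu'\le2\rho_N$ and $\KL(\nu'\|\rho_N)\le\log2$. Let $(u,\phi)$ be the optimal coupling of $\nu$ and $\nu'$ for the quadratic cost, and put $h=u-\phi$.

The above-tangent lemma \cite{CE,BK} applies to a $C^2$ potential and two compactly supported probability measures, the first having a $C^1$ density. It states that
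\begin{equation}\label{tangent}
H\le\KL(\nu'\|\rho_N)+\E\la s(u),h\ra-\E\mathcal{D},\qquad\mathcal{D}=W(\phi)-W(u)+\la\nabla W(u),h\ra .
\end{equation}
Let $a=M(\phi)$ and $b=M(u)$, so that $2\la u,h\ra=b-a+\|h\|^2$. The linear counterterm in $V$ cancels in $\mathcal{D}$, and
\[
\mathcal{D}=\tfrac12\|h\|_{H^1}^2-\sigma\int\phi h^2-\frac{2\sigma}{3}\int h^3+\big[G(a)-G(b)+G'(b)(b-a)\big]+G'(b)\|h\|^2 .
\]
The bracket is at least $(\gamma-1)A|b|^\gamma-\gamma A|b|^{\gamma-1}|a|\ge\frac12A|b|^\gamma-C|a|^\gamma$. By \eqref{cubic},
\[
\mathcal{D}\ge\tfrac38\|h\|_{H^1}^2-CK(\phi)^q-\gamma Am^{\gamma-1}\|h\|^2 .
\]
The last term vanishes unless $b<0$. In that case \eqref{mass} reads $\frac12\|h\|^2+m\le C_\gamma\|h\|_{H^1}^\tau+CK(\phi)^{1/\gamma}$. For $d=2$, it follows that
\[
\gamma Am^{\gamma-1}\|h\|^2\le C\big(\|h\|_{H^1}+K(\phi)\big)\le\tfrac18\|h\|_{H^1}^2+CK(\phi).
\]
For $d=3$, Young's inequality with exponents $3/2$ and $3$ gives
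\[
3Am^2\|h\|^2\le\tfrac18\|h\|_{H^1}^2+CK(\phi)+C_*A^{3/2}m^3 .
\]
Finally, $\la s,h\ra\le\frac14\|h\|_{H^1}^2+\|s\|_{H^{-1}}^2$, and $\E K(\phi)^q\le C$ by Lemma \ref{lem:K}. Insert these bounds into \eqref{tangent}.
\end{proof}

In three dimensions, Lemma \ref{lem:rep} only bounds $\E_\nu m^3$ by a multiple of $H+1$, which is not enough when $A$ is large. We use instead the outward force that the regularizer exerts on the low modes when $M$ is negative.

\begin{lemma}\label{lem:neg}
Let $d=3$. For every $\varepsilon>0$,
\[
A^{3/2}\E_\nu m^3\le(C_*|\sigma|^3+\varepsilon)H+C_\varepsilon(1+J).
\]
\end{lemma}

\begin{proof}
Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Let $\delta=\min(\sqrt A,1)$. For $m>0$, let $\Gamma_m$ be the Fourier multiplier on $E_N$ with symbol
\[
m^2\la k\ra^{-2}\chi\big(\la k\ra/(\delta m)\big),
\]
and set $\Gamma_0=0$. Since $\Gamma_m=0$ for $m\le1$, the vector field $\xi(u)=\Gamma_{m(u)}u$ is smooth. Let $\Pi$ be the projection onto the frequencies $\la k\ra\le\delta m$.

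\emph{Integration by parts.} As $f$ has compact support,
\begin{equation}\label{ibp}
\E_\nu\big[\operatorname{div}\xi-\la\nabla W,\xi\ra+\la s,\xi\ra\big]=0 .
\end{equation}
Where $m>0$ we have $\nabla m=-2u$. The $m$-derivative of the symbol is at most $C_*m\la k\ra^{-2}$ in absolute value. Hence
\[
\operatorname{div}\xi\ge\Tr\Gamma_m-C_*m\|u\|_{H^{-1}}^2 .
\]
There we also have $2G'(M)=-6Am^2$, and $\Lambda\preceq Am^2$ on the range of $\Gamma_m$. Moreover, $\|\xi\|_{H^1}^2\le m^2\la u,\Gamma_mu\ra$. By \eqref{grad},
\[
-\la\nabla W,\xi\ra\ge5Am^2\la u,\Gamma_mu\ra+\sigma\la\wick{u^2},\xi\ra\ge5A\|\xi\|_{H^1}^2-|\sigma|\,\|\Pi\wick{u^2}\|_{H^{-1}}\|\xi\|_{H^1}.
\]
Using $|\la s,\xi\ra|\le\|s\|_{H^{-1}}\|\xi\|_{H^1}$ and Young's inequality in \eqref{ibp}, we find
\begin{equation}\label{trace}
\E_\nu\Tr\Gamma_m\le\frac JA+\E_\nu\Big[\frac{\sigma^2}{A}\|\Pi\wick{u^2}\|_{H^{-1}}^2+C_*m\|u\|_{H^{-1}}^2\Big].
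\end{equation}

\emph{The left side of \eqref{trace}.} We have $m\le c_N\le C_*N$. So if $\delta m\ge2$, then
\[
\Tr\Gamma_m\ge m^2\sum_{|k|_\infty\le N,\ \la k\ra\le\delta m/2}\la k\ra^{-2}\ge c_*m^2\min(\delta m,N)\ge c_*\delta m^3 .
\]
In all cases, $\Tr\Gamma_m\ge c_*\delta m^3-C$.

\emph{The right side of \eqref{trace}.} Write $u=X+\Upsilon$ as in Lemma \ref{lem:rep}, and put $y=\|\Upsilon\|_{H^1}^{2/3}$. Then $\E y^3\le4H+C$. The bracket in \eqref{trace} vanishes when $m=0$. When $m>0$, \eqref{mass} and \eqref{stoch} give
\begin{equation}\label{negmass}
\|\Upsilon\|^2+m\le C_*y+C\cK^q .
\end{equation}
Expand $\wick{u^2}=\wick{Y^2}+\Xi+2X\Upsilon+\Upsilon^2$. Each Fourier coefficient of $\Upsilon^2$ is at most $\|\Upsilon\|^2$ in modulus, so
\[
\|\Pi\Upsilon^2\|_{H^{-1}}^2\le C_*\delta m\|\Upsilon\|^4\le C_*\delta my^2+Cm\cK^q .
\]
The remaining terms satisfy
\begin{gather*}
\|\Pi(\wick{Y^2}+\Xi)\|_{H^{-1}}^2\le C(1+m)^{1/4}\cK^q,\qquad m\|u\|_{H^{-1}}^2\le Cm\big(\cK^q+\|\Upsilon\|^2\big),\\
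\|X\Upsilon\|_{H^{-1}}^2\le C\cK^q\|\Upsilon\|_{H^{3/4}}^2\le C\cK^q\|\Upsilon\|^{1/2}y^{9/4}.
\end{gather*}
By \eqref{negmass}, these three bounds and $m\cK^q$ are all at most $C\cK^q(1+y)^{5/2}$.

Substitute into \eqref{trace} and divide by $c_*\delta$. The factor $\delta$ cancels in the leading term, and
\[
\E m^3\le C_*\frac{\sigma^2}{A}\E[my^2]+C\,\E\big[\cK^q(1+y)^{5/2}\big]+C(1+J).
\]
By Young's inequality, the first term on the right is at most $\frac12\E m^3+C_*|\sigma|^3A^{-3/2}\E y^3$. For any $\eta>0$, the second is at most $\eta\E y^3+C_\eta$. The lemma now follows from $\E y^3\le4H+C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lsi}]
When $d=3$, insert Lemma \ref{lem:neg} into Lemma \ref{lem:tangent}. Since $|\sigma|^3\le c_0^{3/4}$, the coefficient of $H$ on the right is at most $1/2$ if $c_0$ and $\varepsilon$ are small absolute constants. Thus $H\le C(1+J)$ in both dimensions. By homogeneity, and by truncation and mollification at fixed $N$, every bounded Lipschitz $f$ satisfies the defective LSI
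\begin{equation}\label{dlsi}
\Ent_{\rho_N}(f^2)\le C_4\Big(\cE(f)+\int f^2d\rho_N\Big),
\end{equation}
with $C_4$ independent of $N$.

We remove the defect by the argument of \cite{Aida,RW}. Let $f\ge0$ be bounded and Lipschitz, with $\int f^2d\rho_N=1$ and $\rho_N(f>0)\le1/2$. We claim that $\cE(f)\ge c$, and may assume $\cE(f)\le1$. By \eqref{dlsi}, $\int f^2(\log f^2)_+d\rho_N\le2C_4+1$. So for $t=e^{2C_4+1}$ we have $\int_{\{f>t\}}f^2d\rho_N\le1/2$.

Put $f_t=\min(f,t)$. It vanishes on a set of measure at least $1/2$. The Cauchy--Schwarz inequality and Theorem \ref{thm:weak} give
\[
\frac14\le\frac12\int f_t^2d\rho_N\le\Var_{\rho_N}(f_t)\le C_\varepsilon\cE(f)+\varepsilon t^2 .
\]
Taking $\varepsilon=1/(8t^2)$ proves the claim.

For a general $f$ with median $a$, apply the claim to the normalizations of $(f-a)_+$ and $(f-a)_-$. This yields $\Var_{\rho_N}(f)\le\int(f-a)^2d\rho_N\le C\cE(f)$. Combining this Poincar\'e inequality with \eqref{dlsi} and \eqref{rothaus} proves \eqref{lsi}.
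\end{proof}

\end{document}
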